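\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\ba}{\mathbf a}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[Strong convergence of random blocks]{A dimension-free criterion for strong convergence of random blocks to matricial circular systems}
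\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study blocks of finitely many independent random matrices with independent centered entries, whose variances are constant on blocks and have bounded row and column sums. The number of blocks and their sizes are arbitrary. For complex Gaussian entries, we prove that norms of *-polynomials in the blocks are approximated in probability by those of a matricial circular system, uniformly in the choice of blocks, if and only if the largest entry tends to zero in probability. For general entries, the same conclusion holds if the squared norms of rows and columns concentrate uniformly around their means and the largest entry tends to zero even after the entries are multiplied by independent standard Gaussian variables. In both cases the partial traces, and the spectra of self-adjoint polynomials, are approximated as well.
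\end{abstract}
\maketitle

\section{Introduction}

Independent Gaussian random matrices are asymptotically free by the theorem of Voiculescu \cite{V}. If the variances of the entries are not all equal, the limit becomes operator-valued, as shown by Shlyakhtenko \cite{S} for band matrices and by Benaych-Georges \cite{BG} for rectangular ones. A Hilbert space realization of such limits was given by Lenczewski \cite[Theorem 4.1]{L}. He divides independent $n\times n$ Gaussian matrices $Y(u)$ into a fixed number of blocks $S_{p,q}(u)$, with variances $v_{p,q}(u)/n$ and with relative sizes which may tend to zero. The expected partial traces of words in these blocks then converge to the *-moments of {\it matricial circular operators} $\zeta_{p,q}(u)$.

Convergence of moments does not control individual eigenvalues. For that one needs {\it strong convergence}, which also includes the norms of all polynomials. It was established by Haagerup and Thorbj\o rnsen \cite{HT} for the GUE and extended to Wigner and deterministic matrices in \cite{An,Ma,BC}. For general Gaussian variance profiles, it follows from the work of Bandeira, Boedihardjo and van Handel \cite{BBH} when the largest variance is $o((\log n)^{-3})$; see \cite{BCSH} for two-sided bounds and \cite{JLNP,GK} for operator-valued limits. The results of Brailovskaya and van Handel \cite{BH} cover non-Gaussian entries of size $o((\log n)^{-2})$. Recently, Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} improved and unified matrix concentration inequalities by passing to operators on Fock spaces. Sharp conditions for the absence of outliers of a single matrix were given in \cite{ASTY}.

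As far as we know, the existing criteria for polynomials and general profiles compare the size of the entries with a power of $\log n$. Such a criterion cannot be necessary when small blocks with large variances coexist with large blocks. A dimension-free description is known for the norm of one Gaussian matrix, up to a universal factor, by the theorem of Lata\l a, van Handel and Youssef \cite{LHY}.

In this paper we give a dimension-free criterion for the exact asymptotics of all polynomials. We assume that the entries $y_e$ are independent and centered, and that their variances are constant on blocks and have bounded row and column sums. The number of blocks may be anything between $1$ and $n^2$. The conclusion is that, for every *-polynomial $P$,
\begin{equation}\label{intro}
\max_{p_i,q_i,u_i}\Big|\,\big\|P\big((S_{p_i,q_i}(u_i))_{i\le t}\big)\big\|-\big\|P\big((\zeta_{p_i,q_i}(u_i))_{i\le t}\big)\big\|\,\Big|\longrightarrow 0
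\end{equation}
in probability, where the circular system is the one associated with the given variances. Our results are the following.
\begin{enumerate}
\item For complex Gaussian entries, \eqref{intro} holds for all $P$ {\it if and only if} $\max_e|y_e|\to0$ in probability. Moreover, it holds for all $P$ as soon as it holds for the norms of single blocks (Theorem \ref{gauss}).
\item For arbitrary entries, \eqref{intro} holds if the squared norms of all rows and columns are uniformly close to their means in probability and $\sum_e\E\exp(-\varepsilon/|y_e|^2)\to0$ for every $\varepsilon>0$.
\item Both sufficient conditions are cases of our main result, Theorem \ref{main}. It also gives the asymptotics of all diagonal entries, hence of all partial traces, and of the spectra of self-adjoint polynomials. The polynomials may involve the whole matrices $Y(u)$ and bounded diagonal matrices which are constant on blocks.
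\item If the entries are scale mixtures of complex Gaussians, which allows sparsity and heavy tails, then the full conclusion of Theorem \ref{main} is {\it equivalent} to the uniform concentration of the squared norms of rows and columns (Theorem \ref{mix}).
\end{enumerate}
We obtain no rate of convergence, and we claim necessity only in cases (1) and (4).

The proof has three parts. First, on functions of few entries, we approximate multiplication by $Y(u)$ by a representation of Pimsner's Toeplitz algebra \cite{P}. This step is in the spirit of the Fock space approach of \cite{BKNPW}, and we claim no priority for that idea. Second, we prove a maximal inequality over all choices of blocks, using the dichotomy behind the sunflower lemma \cite{ER}. Third, we remove the dimension. The doubly exponential scales used there come from \cite{LHY}. To avoid losing a constant factor, we localize with spectral projections of a random operator, in the manner of the IMS formula \cite{CFKS}. The lower bounds use a form of the Toeplitz exactness of Gao and Kunnawalkam Elayavalli \cite{GK}.

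Section 2 collects the facts on matricial circular systems which we need. The three parts of the proof occupy Sections 3, 4 and 5. The main theorem is proved in Section 6, and the necessity of its assumptions is studied in Section 7.

We usually omit $n$ from the notation, and we put $\exp(-\varepsilon/0)=0$. Positive constants $C,c$ may change from line to line and never depend on $n$.

\section{Matricial circular systems and Toeplitz relations}

Fix a finite set $\U$ and let $\V=\{u',u'':u\in\U\}$ consist of two copies of it. Let $[n]=N_1\cup\ldots\cup N_r$ be a partition into non-empty sets of sizes $n_q$. Denote by $F_q$ the diagonal projection associated with $N_q$, and by $A$ the span of $F_1,\ldots,F_r$.

If the entries of the block $S_{p,q}(u)=F_pY(u)F_q$ have variance $\sigma_{p,q}^2(u)$, we put
$$
b_{p,q}(u')=n_p\sigma_{p,q}^2(u),\qquad b_{p,q}(u'')=n_p\sigma_{q,p}^2(u),
$$
and define positive maps $\eta_v:A\to A$ by $\eta_v(F_p)=\sum_qb_{p,q}(v)F_q$. A row or a column of one of the matrices $Y(u)$ will be called a {\it line}. We always assume that the variances along each line add up to at most a constant $K\ge2$. Equivalently, $\|\eta_v\|\le K$ for all $v\in\V$.

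\begin{Definition}
The {\it matricially free Fock space} is $\M=\bigoplus_q\M_q$, where $\M_q$ has the orthonormal basis consisting of $\Omega_q$ and of the tensors
$$
e_{p_1,p_2}(v_1)\otimes e_{p_2,p_3}(v_2)\otimes\ldots\otimes e_{p_m,q}(v_m).
$$
We call $p_1,\ldots,p_m,q$ the {\it colors} of this tensor, and $q$ the color of $\Omega_q$. Let $F_p$ act as the projection onto the span of basis vectors with first color $p$. The operator $\wp_{p,q}(v)$ prefixes $\sqrt{b_{p,q}(v)}\,e_{p,q}(v)$ to basis vectors with first color $q$ and kills the others. The {\it matricial circular system} and its states are
$$
\zeta_{p,q}(u)=\wp_{p,q}(u')+\wp_{q,p}(u'')^*,\qquad \Psi_q(x)=\langle x\Omega_q,\Omega_q\rangle .
$$
We write $\wp(v)=\sum_{p,q}\wp_{p,q}(v)$ and $\zeta(u)=\wp(u')+\wp(u'')^*$.
\end{Definition}

For symmetric variances, this is the system of \cite{L} with dimension matrix ${\rm diag}(n_q/n)$. We have $\zeta_{p,q}(u)=F_p\zeta(u)F_q$ and $\|\zeta(u)\|\le2\sqrt K$.

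By a {\it polynomial} we mean a noncommutative *-polynomial in variables indexed by $\U$ and in $t$ further variables. For $\ba=(a_1,\ldots,a_t)\in A^t$, its values are denoted by $P(Y,\ba)$ and $P(\zeta,\ba)$. The variables and their adjoints are called {\it letters}, and $|w|$ is the length of a word $w$. A polynomial has {\it size} at most $m$ if it is a combination of at most $m$ words of length at most $m$, with coefficients of modulus at most $m$.

\begin{Definition}
A {\it representation} consists of a unital *-representation of $A$ on a Hilbert space and of operators $\ell(v)$ such that
\begin{equation}\label{toep}
\ell(v_1)^*a\,\ell(v_2)=\delta_{v_1,v_2}\,\eta_{v_1}(a)\qquad(a\in A).
\end{equation}
We then put $z(u)=\ell(u')+\ell(u'')^*$. A {\it vacuum of color} $q$ is a unit vector in the range of $F_q$ which is killed by all $\ell(v)^*$.
\end{Definition}

The operators $\wp(v)$ form a representation with vacua $\Omega_q$. We will use two standard facts.
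\begin{enumerate}
\item By \eqref{toep}, a word of length $m$ in the $z(u)$, $z(u)^*$ and elements of $A$ is a sum of at most $2^m$ {\it normally ordered} products. In these, all $\ell(v)$ stand to the left of all $\ell(v)^*$, with elements of $A$ in between.
\item Let $\eta_v$ be completely positive maps on any unital $C^*$-algebra $\mathfrak A$. Consider the full Fock module over the bimodule $\bigoplus_v\mathfrak A\otimes_{\eta_v}\mathfrak A$, and the creation operators of the vectors $1\otimes_{\eta_v}1$. The $C^*$-algebra generated by these operators and $\mathfrak A$ is universal for the relations \eqref{toep}. This is Pimsner's theorem \cite[Theorem 3.4]{P}; see \cite{FR} for general bimodules.
\end{enumerate}

\begin{Proposition}\label{univ}
In every representation, $\|P(z,\ba)\|\le\|P(\zeta,\ba)\|$. If there is a vacuum of each color, then equality holds, and the vacuum of color $q$ induces the state $\Psi_q$.
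\end{Proposition}
\begin{proof}
For $\mathfrak A=A$, the Fock module is the direct sum of $r$ Hilbert spaces, generated by the vacua $F_q$. By normal ordering, any two vacua of the same color generate unitarily equivalent subrepresentations. Hence a representation with vacua of all colors, in particular $\M$, is faithful on the universal algebra.
\end{proof}

\begin{Remark}\label{fine}
The same variances can be considered with the partition of $[n]$ into singletons. The resulting Fock space is a representation for the original partition, and $\Omega_j$ is a vacuum of color $q$ whenever $j\in N_q$. Thus this refinement changes neither the norms nor the states.
\end{Remark}

The next statement is a variant of Toeplitz exactness \cite{GK}.

\begin{Proposition}\label{exact}
Suppose that a matricial circular system over $A_n$ is given for each $n$. Let $\mathfrak A_0$ be a unital *-algebra of bounded sequences $(c_n)$, $c_n\in A_n$, which is invariant under all $\eta_v$. Let $X$ be a polynomial in the $\zeta(u)$ and in elements of $\mathfrak A_0$, and let $\lambda\ge0$. If
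$$
\limsup_n\max_q\Psi_q\big(W_n^*(X_n^*X_n-\lambda^2)W_n\big)\le0
$$
for every polynomial $W$ of the same kind, then $\limsup_n\|X_n\|\le\lambda$.
\end{Proposition}
\begin{proof}
Let $\mathfrak A$ be the closure of the image of $\mathfrak A_0$ in $\prod A_n/\bigoplus A_n$. The maps $\eta_v$ induce completely positive maps on $\mathfrak A$. The classes of the sequences $\wp(v)$ modulo null sequences satisfy \eqref{toep}. By universality, $\limsup\|X_n\|$ is at most the norm of $X$ on the Fock module over $\mathfrak A$.

The vectors $W1$ are dense in this module. This follows by induction on the length of tensors, since $\zeta(u)$ and $\zeta(u)^*$ act as the creation operators labelled by $u'$ and $u''$, up to shorter tensors. By normal ordering, the element
$$
\langle XW1,XW1\rangle_{\mathfrak A}-\lambda^2\langle W1,W1\rangle_{\mathfrak A}
$$
is the class of the sequence $\sum_q\Psi_q(W_n^*(X_n^*X_n-\lambda^2)W_n)F_q$. It is nonpositive by assumption, so the norm of $X$ on the module is at most $\lambda$.
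\end{proof}

\section{Dilations of random matrices}

In Sections 3--5 we take $r=n$, so that $A$ consists of all diagonal matrices. The entries $y_e=Y_{i,j}(u)$, where $e=(i,j,u)$, are independent and centered, with variances $\sigma_e^2$.

We realize the entries on a product probability space. Let $\HH$ be the Hilbert space of square integrable random vectors in $\mathbb C^n$, with $\|\psi\|^2=\E|\psi|^2$, where $|\cdot|$ is the Euclidean norm. Let $\E_e$ be integration over $y_e$, and put $\E_e^\perp=1-\E_e$. These are commuting orthogonal projections.

Denote by $\K_k$ the spectral subspace of $\mathcal N=\sum_e\E_e^\perp$ for $[0,k]$. Thus $\K_0$ consists of the deterministic vectors. For bounded entries, $Y(u)$ and $Y(u)^*$ map $\K_k$ into $\K_{k+1}$.

\begin{Lemma}\label{dil}
Suppose that $|y_e|\le R$ for all $e$, and let $k\ge1$. There is a representation on a Hilbert space containing $\HH$, extending the action of $A$, such that for all $\psi\in\K_k$ and $u\in\U$,
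$$
\|(Y(u)-z(u))\psi\|\le10R\sqrt k\,\|\psi\|,\qquad \|(Y(u)^*-z(u)^*)\psi\|\le10R\sqrt k\,\|\psi\|.
$$
\end{Lemma}
\begin{proof}
{\it Step 1.} Since $y_e$ is centered, multiplication by $y_e$ equals $y_e\E_e+\E_ey_e+\E_e^\perp y_e\E_e^\perp$. Therefore
$$
Y(u)=C(u')+C(u'')^*+\Lambda(u),
$$
where the $(i,j)$ entries of $C(u')$, $C(u'')$ and $\Lambda(u)$ are, respectively,
$$
y_{(i,j,u)}\E_{(i,j,u)},\qquad \overline{y_{(j,i,u)}}\,\E_{(j,i,u)},\qquad \E_{(i,j,u)}^\perp y_{(i,j,u)}\E_{(i,j,u)}^\perp .
$$
The operator $\Lambda(u)$ commutes with all $\E_e$. On each of their joint eigenspaces in $\K_k$, it has at most $k$ non-zero entries, each of norm at most $R$. Hence $\Lambda(u)$ and its adjoint have norm at most $R\sqrt k$ on $\K_k$.

{\it Step 2.} Let $f=(f_v)\in\K_k^{\V}$, with scalar components $f_\alpha$, where $\alpha=(v,j)$. Fix $i$ and put $C_if=F_i\sum_vC(v)f_v$. The only non-zero coordinate of $C_if$ is $\sum_\alpha c_\alpha f_\alpha$, where $c_\alpha$ is the $(i,j)$ entry of $C(v)$. This operator involves one variable, whose index we call $e(i,\alpha)$. With $b_\alpha=b_{i,j}(v)\le R^2$, we have
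$$
c_\alpha^*c_\alpha=b_\alpha-b_\alpha\E^\perp_{e(i,\alpha)},\qquad \|c_\alpha^*\varphi\|\le R\|\E^\perp_{e(i,\alpha)}\varphi\|.
$$
If $e(i,\alpha)\ne e(i,\beta)$, then $c_\alpha$ commutes with $c_\beta^*$, so
$$
|\langle c_\alpha f_\alpha,c_\beta f_\beta\rangle|=|\langle c_\beta^*f_\alpha,c_\alpha^*f_\beta\rangle|\le\tfrac12\|c_\beta^*f_\alpha\|^2+\tfrac12\|c_\alpha^*f_\beta\|^2 .
$$
Distinct $\alpha,\beta$ involve the same variable only if they are $(u',i)$ and $(u'',i)$. For these pairs we simply use $\|c_\alpha\|\le R$.

Put $\Gamma_i=\bigoplus_v\eta_v(F_i)$, so that $\langle\Gamma_if,f\rangle=\sum_\alpha b_\alpha\|f_\alpha\|^2$. Summing the above estimates, we get
$$
\big|\|C_if\|^2-\langle\Gamma_if,f\rangle\big|\le R^2\sum_{\alpha,\beta}\|\E^\perp_{e(i,\beta)}f_\alpha\|^2+R^2\sum_v\|f_{(v,i)}\|^2=:\langle\Delta_if,f\rangle .
$$
Every $e$ equals $e(i,\beta)$ for exactly two pairs $(i,\beta)$. Thus $\sum_i\Delta_i=R^2(2\mathcal N+1)\le3R^2k$ on $\K_k^\V$.

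{\it Step 3.} We now correct $C_i$, as in the continuity theorem for Stinespring dilations \cite{KSW}. The operator $\Delta_i'=\Gamma_i+\Delta_i-C_i^*C_i$ satisfies $0\le\Delta_i'\le2\Delta_i$, and the vectors
$$
(\Gamma_i^{1/2}f,\ \Delta_i^{1/2}f)\qquad\text{and}\qquad(C_if,\ (\Delta_i')^{1/2}f)
$$
have equal norms for every $f$. For a sufficiently large auxiliary Hilbert space $\mathcal X_i\supset\K_k^\V$, there is therefore an isometry $U_i:\K_k^\V\oplus\K_k^\V\to F_i\HH\oplus\mathcal X_i$ which maps the first vector to the second. Put $W_if=U_i(\Gamma_i^{1/2}f,0)$. Then
$$
W_i^*W_i=\Gamma_i,\qquad \|W_if-C_if\|\le(1+\sqrt2)\|\Delta_i^{1/2}f\|.
$$
Let $F_i$ act on $\HH'=\bigoplus_i(F_i\HH\oplus\mathcal X_i)$ as the projection onto the $i$-th summand, and write $\sum_iW_if=\sum_vW(v)f_v$. The operators $W(v):\K_k\to\HH'$ satisfy \eqref{toep}, and
$$
\|W(v)-C(v)|_{\K_k}\|\le(1+\sqrt2)R\sqrt{3k}.
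$$

{\it Step 4.} Put $\mathcal X=\HH'\ominus\K_k$. Embed $\HH'$ into $\K_k\oplus\bigoplus_i(\M_i\otimes F_i\mathcal X)$ by identifying $F_i\mathcal X$ with $\Omega_i\otimes F_i\mathcal X$, and let $A$ act on the first factor of the tensor products. Define $\ell(v)$ as $W(v)$ on $\K_k$ and as $\wp(v)\otimes1$ on its complement. The ranges of these two parts lie in the orthogonal $A$-invariant subspaces $\HH'$ and $(\HH')^\perp$, so \eqref{toep} holds.

For $\psi\in\K_k$ we have $\ell(v)^*\psi=W(v)^*\psi$ and $C(v)^*\psi\in\K_k$. Thus the last estimate of Step 3 applies to the adjoints as well. Finally, $2(1+\sqrt2)\sqrt3+1<10$.
\end{proof}

We will repeatedly use the identity
\begin{equation}\label{tel}
x_1\cdots x_m-x_1'\cdots x_m'=\sum_{i=1}^mx_1'\cdots x_{i-1}'(x_i-x_i')x_{i+1}\cdots x_m .
\end{equation}

\begin{Corollary}\label{onestep}
Suppose that $|y_e|\le R$, $R^2k\le1$ and $\|a_i\|^2\le K$. If $T$ has size at most $m$, $\psi\in\K_j$ and $j+\deg T\le k$, then
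$$
\|T(Y,\ba)\psi\|\le\big(\|T(\zeta,\ba)\|+CR\sqrt k\big)\|\psi\|,
$$
where $C$ depends only on $m$ and $K$.
\end{Corollary}
\begin{proof}
Apply \eqref{tel} with $x_i$ evaluated at $Y$ and $x_i'$ at $z$. The vectors $x_{i+1}\cdots x_m\psi$ lie in $\K_k$, where $Y(u)$ and $Y(u)^*$ have norm at most $2\sqrt K+10$. Now use Lemma \ref{dil} and Proposition \ref{univ}.
\end{proof}

\section{A maximal inequality}

A union bound over all choices of blocks would cost a power of their number. We avoid it by using the orthogonality of the projections $F_q$, in the following form.

\begin{Definition}
A finite set $\F$ of diagonal matrices is {\it square-summable with constant} $K$ if $\sum_{a\in\F}a^*a\le K\cdot1$. A sequence of such sets is {\it square-summable} if the constant can be chosen independently of $n$.
\end{Definition}

\begin{Lemma}\label{max}
Given $\gamma>0$, there are $c,C>0$, depending only on $\gamma,m,t,K$, with the following property. Let $\F$ be square-summable with constant $K$, and let $\T\subseteq\F^t$. Let $T_1,\ldots,T_N$ be polynomials of size at most $m$ such that $\|T_\nu(\zeta,\ba)\|\le1$ for all $\nu$ and all $\ba\in\T$. If $|y_e|\le R$ and $R^2N\le c$, then
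$$
\E\max_{\ba\in\T}|T_N(Y,\ba)\cdots T_1(Y,\ba)x|^2\le C(1+\gamma)^{2N}|x|^2\qquad(x\in\mathbb C^n).
$$
\end{Lemma}
\begin{proof}
We omit $Y$ from the notation. For vectors $\psi(\ba)\in\HH$, put $[\psi]_\T=(\E\max_{\ba\in\T}|\psi(\ba)|^2)^{1/2}$. Let $k=Nm$, and choose $c$ so that Corollary \ref{onestep} applies with error term at most $\gamma/4$.

We prove the following claim by induction on $d$. Suppose that the tuples in $\T$ agree outside a set $I$ of $d$ coordinates. Then, for any $N'\le N$ polynomials as in the statement and any $\psi\in\K_j$ with $j+\sum_\nu\deg T_\nu\le k$,
\begin{equation}\label{ind}
[T_{N'}\cdots T_1\psi]_\T\le(C_1N)^d(1+\gamma/2)^{N'}\|\psi\|.
\end{equation}
The case $d=t$ implies the lemma, and the case $d=0$ follows from Corollary \ref{onestep}.

Let $d\ge1$, and let $M$ be a large constant. Call two tuples {\it disjoint} if they differ in every coordinate in $I$. Suppose first that a maximal collection of pairwise disjoint tuples in $\T$ has fewer than $M$ elements. Every tuple agrees with one of them in some coordinate in $I$. Hence $\T$ is a union of at most $tM$ sets with $d-1$ free coordinates, and \eqref{ind} follows if $C_1\ge tM$.

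Otherwise, $\T$ contains pairwise disjoint tuples $\ba^1,\ldots,\ba^M$. Let $\ba^0$ have zeros in $I$ and the common values elsewhere. Splitting each word at its rightmost free letter, we write $T_\nu(\ba)-T_\nu(\ba^0)$ as a combination, with bounded coefficients, of at most $m$ terms
\begin{equation}\label{split}
w(\ba)\,a_i^{\epsilon}\,w'(\ba^0),\qquad i\in I,\quad\epsilon\in\{1,*\}.
\end{equation}
For $i\in I$, the matrices $a_i^1,\ldots,a_i^M$ are distinct elements of $\F$. Square-summability and Corollary \ref{onestep} therefore give
$$
\sum_{h=1}^M\|(T_\nu(\ba^h)-T_\nu(\ba^0))\varphi\|^2\le C\|\varphi\|^2\qquad(\varphi\in\K_{k-\deg T_\nu}),
$$
with $C$ independent of $M$. If $M\ge16C/\gamma^2$, one of the summands is at most $(\gamma/4)^2\|\varphi\|^2$. Thus $\|T_\nu(\ba^0)\varphi\|\le(1+\gamma/2)\|\varphi\|$, although $\ba^0$ need not belong to $\T$.

Put $\psi_\nu=T_\nu(\ba^0)\cdots T_1(\ba^0)\psi$, so that $\|\psi_\nu\|\le(1+\gamma/2)^\nu\|\psi\|$. By \eqref{tel} and \eqref{split}, the vector $T_{N'}(\ba)\cdots T_1(\ba)\psi-\psi_{N'}$ is a combination, with bounded coefficients, of at most $Nm$ terms
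$$
\chi(\ba)=T_{N'}(\ba)\cdots T_{\nu+1}(\ba)\,w(\ba)\,a_i^\epsilon\varphi,\qquad\varphi=w'(\ba^0)\psi_{\nu-1}.
$$
After division by a constant, $w$ satisfies the assumptions made on the $T_\nu$. We split $\T$ according to the value of $a_i$ and apply the induction hypothesis to each part. The total degree has not increased, so
$$
[\chi]_\T^2\le C(C_1N)^{2(d-1)}(1+\gamma/2)^{2(N'-\nu+1)}\sum_{a\in\F}\|a^\epsilon\varphi\|^2 .
$$
The last sum is at most $K\|\varphi\|^2\le C(1+\gamma/2)^{2(\nu-1)}\|\psi\|^2$. Adding all terms, we obtain \eqref{ind} with $1+CN(C_1N)^{d-1}$ in place of $(C_1N)^d$. This completes the induction if $C_1$ is large enough.
\end{proof}

\section{Localization in scale}

We now allow the bound on the entries to vary from line to line. The idea is that a vector which almost attains the norm can be localized at one scale. It then hardly feels the larger entries, and it can be reached from so few coordinates that Lemma \ref{max} controls it.

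\begin{Proposition}\label{loc}
Suppose that $|Y_{i,j}(u)|\le\max(\rho_i,\rho_j)$, where the numbers $\rho_i\ge0$ satisfy
\begin{equation}\label{rho}
\lim_{n\to\infty}\sum_{i=1}^n\exp(-\varepsilon/\rho_i^2)=0\qquad\text{for every }\varepsilon>0.
\end{equation}
Let $(\F_n)$ be square-summable, let $P$ be a polynomial, and let $C_0,\varepsilon>0$. Put $\mathcal G=\{\max_u\|Y(u)\|\le C_0\}$. Then
$$
\PP\Big(\mathcal G\cap\Big\{\max_{\ba\in\F_n^t}\big(\|P(Y,\ba)\|-\|P(\zeta,\ba)\|\big)>\varepsilon\Big\}\Big)\longrightarrow0 .
$$
\end{Proposition}
\begin{proof}
Fix $\lambda\ge0$ and let $\T=\{\ba\in\F_n^t:\|P(\zeta,\ba)\|\le\lambda\}$. We will show that, on $\mathcal G$ and outside an event of probability $o(1)$,
\begin{equation}\label{goal}
\|P(Y,\ba)\|^2\le\lambda^2+3\varepsilon\qquad\text{for all }\ba\in\T.
\end{equation}
This suffices, since $\varepsilon$ is arbitrary and $\lambda$ can be taken from a finite grid. Put $m=\deg P$. The constants below may depend on $P,\U,\lambda,\varepsilon,K,C_0$ and on the constant of $(\F_n)$. They do not depend on $\ba$ or on the integers $k,l,h$ introduced below.

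{\it Step 1: the scales.} Choose $\delta=\delta_n\to0$ such that $\sum_i\exp(-\delta/\rho_i^2)\le1/3$ for large $n$. For $k\ge0$, put $J_k=\{i:\rho_i^2>\delta2^{-k}\}$ if $2^k<\log n$, and $J_k=[n]$ otherwise. Then $J_0=\emptyset$ and $|J_k|\le\exp(2^k)$. Let $Q_k$ be the diagonal projection associated with $J_k$, and put
$$
Y_k=Q_k^\perp YQ_k^\perp,\qquad\zeta_k=Q_k^\perp\zeta Q_k^\perp,\qquad d_k=\Big(Q_k+\sum_v\eta_v(Q_k)\Big)^{1/2}.
$$
The entries of $Y_k$ are bounded by $(\delta2^{-k})^{1/2}$, and $\zeta_k$ is the system associated with $Y_k$. Moreover, $d_0=0$, $Q_k\le d_k\le C$ and ${\rm Tr}\,d_k^2\le C\exp(2^k)$.

{\it Step 2: a penalized polynomial.} The norm of $P(\zeta_k,\ba)$ may exceed $\lambda$, so we subtract a penalty. Let $\M'\subseteq\M$ be spanned by all vacua $\Omega_i$ and by the basis tensors with no color in $J_k$. This subspace reduces $A$ and the operators $Q_k^\perp\wp(v)Q_k^\perp$. For $x\in\M'$ we have
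$$
Q_k\wp(v)^*Q_k^\perp x=0,\qquad\|Q_k\wp(v)Q_k^\perp x\|^2\le\langle\eta_v(Q_k)x,x\rangle .
$$
Hence $\|(\zeta(u)-\zeta_k(u))x\|\le C\|d_kx\|$, and the same holds for the adjoints. By \eqref{tel}, for unit vectors $x\in\M'$ and $\ba\in\T$,
$$
\|P(\zeta_k,\ba)x\|\le\lambda+C\Big(\sum_{|w|\le m}\|d_kw(\zeta_k,\ba)x\|^2\Big)^{1/2}.
$$
Introduce one more variable $d$ and the self-adjoint polynomial
$$
H=P^*P-\beta\sum_{|w|\le m}w^*d^*d\,w,
$$
where $w$ runs over words in the original letters. Since $(\lambda+\tau)^2\le\lambda^2+\varepsilon+(1+\lambda^2/\varepsilon)\tau^2$, there are constants $\beta,\beta'>0$ such that
\begin{equation}\label{pen}
-\beta'\le H(\zeta_k,\ba,d_k)\le\lambda^2+\varepsilon\qquad(\ba\in\T)
\end{equation}
on $\M'$. As $\M'$ contains all vacua, restriction to $\M'$ is faithful by Proposition \ref{univ}. Thus \eqref{pen} holds on $\M$.

{\it Step 3: outliers at one scale.} Let $\Pi_k=\Pi_k(\ba)$ be the spectral projection of $H(Y_k,\ba,d_k)$ for $(\lambda^2+2\varepsilon,\infty)$. Put
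$$
T=\frac{H+\beta'}{\lambda^2+\varepsilon+\beta'},\qquad(1+\gamma)^2=\frac{\lambda^2+2\varepsilon+\beta'}{\lambda^2+\varepsilon+\beta'},\qquad \kappa_k=\lceil\delta^{-1/2}\rceil2^k,
$$
with $\gamma>0$. Then $\|T(\zeta_k,\ba,d_k)\|\le1$, and for every $x\in\mathbb C^n$,
$$
|\Pi_kx|\le(1+\gamma)^{-2\kappa_k}|T(Y_k,\ba,d_k)^{\kappa_k}x|.
$$
Let $|w|\le\kappa_k$. Apply Lemma \ref{max} to $Y_k$ and $\F_n\cup\{d_k\}$, taking as factors the letters of $w$, divided by a constant, and $\kappa_k$ copies of $T$. This is allowed for large $n$, simultaneously for all $k$, because $\delta2^{-k}\kappa_k=\delta\lceil\delta^{-1/2}\rceil\to0$. Conditioning on $Z$ and summing over its columns, we get
\begin{equation}\label{hs}
\E\max_{\ba\in\T}\|\Pi_kw(Y_k,\ba)Z\|_2^2\le C^{|w|+1}\exp(-c\kappa_k)\,\E\|Z\|_2^2
\end{equation}
for any random matrix $Z$ independent of $Y_k$. Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

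Next we pass to words in $Y$. By \eqref{tel}, $w(Y,\ba)-w(Y_k,\ba)$ is a sum of at most $|w|$ terms
$$
w_1(Y_k,\ba)\,(Q_kB+Q_k^\perp BQ_k)\,w_2(Y,\ba),
$$
where $B$ is some $Y(u)$ or $Y(u)^*$. The matrix $Q_k^\perp BQ_k$ is independent of $Y_k$, and $\E\|Q_k^\perp BQ_k\|_2^2\le K|J_k|$. We use \eqref{hs} with $Z=d_l$, $Z=Q_k$ and $Z=Q_k^\perp BQ_k$, and bound the remaining factors in operator norm on $\mathcal G$. This yields, for all $k,l\ge0$,
\begin{equation}\label{vis}
\E\Big(\one_{\mathcal G}\max_{\ba\in\T}\|\Pi_kw(Y,\ba)d_l\|_2^2\Big)\le C_2^{|w|+1}\exp\big(2^{\max(k,l)}-c\kappa_k\big).
\end{equation}
After enlarging $C_2$, this also holds for $|w|>\kappa_k$, by the trivial bound $\|w(Y,\ba)\|\le C^{|w|}$ on $\mathcal G$. We may also assume that $\|w(Y,\ba)\|^2\le C_2^{|w|}$ on $\mathcal G$.

{\it Step 4: a random weight.} Fix $\vartheta\in(0,1)$ such that $\sum_w(\vartheta C_2)^{|w|}<\infty$, where the sum runs over all words, including the empty one. On $\mathcal G$, define
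$$
G=G(\ba)=\sum_{l\ge0}\sum_w2^{-l}\vartheta^{|w|}\,w(Y,\ba)\,d_l^2\,w(Y,\ba)^* .
$$
This positive matrix is invertible, because $d_l\ge1$ for large $l$. For every $k$ and every word $w=w(Y,\ba)$,
\begin{equation}\label{G}
d_k^2\le2^kG,\qquad wGw^*\le\vartheta^{-|w|}G .
\end{equation}
Fix an integer $h\ge1$. The terms of $G$ with $l>k+3h$ have total norm at most $C2^{-k-3h}$. By \eqref{vis} and Markov's inequality, the probability that the other terms contribute more than $2^{-k-3h}$ to ${\rm Tr}(\Pi_kG\Pi_k)$, for some $k$ and some $\ba\in\T$, is at most
$$
\sum_{k\ge0}C2^{k+3h}\exp\big(-2^k(c\delta^{-1/2}-8^h)\big)\longrightarrow0 .
$$
We may therefore assume from now on that $\mathcal G$ occurs and that
\begin{equation}\label{good}
\|\Pi_kG\Pi_k\|\le C2^{-k-3h}\qquad\text{for all }k\ge0,\ \ba\in\T .
\end{equation}

{\it Step 5: localization.} Fix $\ba\in\T$ and put $X=P(Y,\ba)^*P(Y,\ba)$. For $j\in\mathbb Z$, let $E_j$ be the spectral projection of $G$ for $(2^{-j-1},2^{-j}]$. By \eqref{G}, $\|G^{-1/2}XG^{1/2}\|\le C$. Since $X$ is self-adjoint, it follows that $\|E_iXE_j\|\le C2^{-|i-j|/2}$.

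Put $\widehat E_j=E_j+\ldots+E_{j+h-1}$. Then $h^{-1}\sum_j\widehat E_j=1$ and
$$
X-\frac1h\sum_j\widehat E_jX\widehat E_j=\sum_{i,j}\min\Big(1,\frac{|i-j|}h\Big)E_iXE_j .
$$
For a fixed value of $i-j$, the norm of the sum of the $E_iXE_j$ is the largest of their norms. So the right-hand side has norm at most $C/h$. Consequently, there are an integer $j$ and a unit vector $x$ in the range of $\widehat E_j$ such that
\begin{equation}\label{ims}
\|X\|\le|P(Y,\ba)x|^2+C/h .
\end{equation}

Take $k=\max(j-h,0)$. For $|w|\le m$ we have $|d_kw(Y,\ba)x|^2\le C2^{-h}$. Indeed, $d_0=0$, and for $k>0$ the inequalities \eqref{G} give the bound $2^k\vartheta^{-m}2^{-j}$. Together with the formula for $w(Y,\ba)-w(Y_k,\ba)$ in Step 3, this implies
$$
|(w(Y,\ba)-w(Y_k,\ba))x|+|d_kw(Y_k,\ba)x|\le C2^{-h/2}\qquad(|w|\le m).
$$
On the other hand, $\widehat E_j\le2^{j+h}G\le2^{k+2h}G$, so \eqref{good} gives $|\Pi_kx|^2\le C2^{-h}$. Therefore
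\begin{align*}
|P(Y,\ba)x|^2&\le\langle H(Y_k,\ba,d_k)x,x\rangle+C2^{-h/2}\\
&\le\lambda^2+2\varepsilon+C|\Pi_kx|^2+C2^{-h/2}\le\lambda^2+2\varepsilon+C2^{-h/2}.
\end{align*}
In view of \eqref{ims}, this proves \eqref{goal} if $h$ was chosen large enough.
\end{proof}

\section{Asymptotics of random blocks}

We return to an arbitrary partition of $[n]$, where $r$ and $n_1,\ldots,n_r$ may depend on $n$ in any way. The finite set $\U$ and the constant $K$ are fixed. Our assumptions on the entries are as follows.
\begin{enumerate}
\item[(A1)] The entries are centered, their variances $\sigma_e^2$ are constant on each block, and $\sum_{e\in L}\sigma_e^2\le K$ for every line $L$.
\item[(A2)] We have $y_e=s_e\xi_e$, where all the complex random variables $s_e,\xi_e$ are independent, $\E|\xi_e|^2=1$ and $\E\exp(|\xi_e|^2/K)\le2$.
\item[(A3)] $\max_L\big|\sum_{e\in L}(|s_e|^2-\sigma_e^2)\big|\to0$ in probability.
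\item[(A4)] $\sum_e\E\exp(-\varepsilon/|s_e|^2)\to0$ for every $\varepsilon>0$.
\end{enumerate}
For independent entries, (A2) can always be satisfied by taking $\xi_e=1$ and $s_e=y_e$. For uniformly sub-Gaussian entries one takes $s_e=\sigma_e$, and then (A3) is automatic. Condition (A4) says that $\max_e|s_eg_e|\to0$ in probability, where the $g_e$ are standard complex Gaussian variables, independent of each other and of the $s_e$.

To remove large entries, we use the following result \cite[Theorem 1.1 and Corollary 1.4]{LHY}. For a matrix with independent centered real Gaussian entries, the expected norm is at most a universal constant times the expected largest Euclidean norm of a line. It is stated there for symmetric matrices, and this form follows by passing to the symmetric dilation.

\begin{Lemma}\label{lhy}
Let $X$ have independent symmetric entries $x_e$ such that
$$
\PP(|x_e|>c_e\tau)\le2\pi_e\exp(-\tau^2)\qquad(\tau>0),
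$$
where $c_e\ge0$ and $\pi_e\in[0,1]$. If $\sum_{e\in L}\pi_ec_e^2\le\theta$ for every line and $\sum_e\exp(-\theta/c_e^2)\le1/2$, then $\E\|X\|\le C\sqrt\theta$ with a universal constant.
\end{Lemma}
\begin{proof}
Take independent standard real Gaussians $g_e$ and Bernoulli variables $\beta_e$ of mean $\pi_e$. The tails of ${\rm Re}\,x_e$ and ${\rm Im}\,x_e$ are at most a constant times the tail of $c_e\beta_eg_e$. We use the comparison principle \cite[Lemma 4.6]{LT}, and then the quoted result conditionally on $(\beta_e)$. This gives
$$
\E\|X\|\le C\,\E\max_LZ_L^{1/2},\qquad Z_L=\sum_{e\in L}c_e^2\beta_eg_e^2 .
$$
Let $c_L=\max_{e\in L}c_e$, and discard the lines with $c_L=0$. Since $\E\exp(\tau g_e^2)\le1+2\tau$ for $0\le\tau\le1/4$, we have $\E\exp(Z_L/(4c_L^2))\le\exp(\theta/(2c_L^2))$. Hence, for $\tau\ge1$,
$$
\PP\big(\max_LZ_L>2\theta+4\theta\tau\big)\le\sum_L\exp(-\theta\tau/c_L^2)\le2\cdot2^{-\tau}.
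$$
Integration completes the proof.
\end{proof}

\begin{Lemma}\label{upper}
Assume {\rm(A1)--(A4)} and $r=n$. Then $\max_e\sigma_e\to0$. Moreover, for every square-summable $(\F_n)$, every polynomial $P$ and every $\varepsilon>0$, with probability tending to one,
$$
\|P(Y,\ba)\|\le\|P(\zeta,\ba)\|+\varepsilon\qquad\text{for all }\ba\in\F_n^t .
$$
\end{Lemma}
\begin{proof}
{\it Step 1.} By (A4), $\max_e|s_e|\to0$ in probability. So by (A3), for any $\tau,\tau'>0$, with probability tending to one all lines satisfy
$$
\sum_{e\in L}|s_e|^2\one_{|s_e|\le\tau}\ge\sum_{e\in L}\sigma_e^2-\tau' .
$$
The left-hand side is nonnegative. Taking expectations, we obtain
\begin{equation}\label{lind}
\max_L\sum_{e\in L}\E|s_e|^2\one_{|s_e|>\tau}\longrightarrow0\qquad(\tau>0).
\end{equation}
In particular, $\max_e\sigma_e\to0$.

{\it Step 2.} Fix $\theta\in(0,1)$. Let $\mathcal E_i$ be the union of the $i$-th rows and columns of all $Y(u)$. Let $\rho_i$ be the least $\rho\ge0$ such that $\sum_{e\in\mathcal E_i}\E|s_e|^2\one_{|s_e|>\rho}\le\theta$.

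If $\rho_i>0$, then $\sum_{e\in\mathcal E_i}\E|s_e|^2\one_{|s_e|\ge\rho_i}\ge\theta$. By \eqref{lind} with $\tau=1$, this gives $\sum_{e\in\mathcal E_i}\PP(|s_e|\ge\rho_i)\ge\theta/2$ for large $n$, uniformly in $i$. Thus, for every $\tau>0$,
$$
\frac\theta2\sum_i\exp(-\tau/\rho_i^2)\le2\sum_e\E\exp(-\tau/|s_e|^2),
$$
and \eqref{rho} holds.

Let $L$ be an $i$-th row or column. The sum $\sum_{e\in L}|s_e|^2\one_{|s_e|\le\rho_i}$ has mean at least $\sum_{e\in L}\sigma_e^2-\theta$. Its terms are independent and nonnegative, and their second moments add up to at most $K\rho_i^2$. Hence it falls below its mean by more than $\theta$ with probability at most $\exp(-\theta^2/(2K\rho_i^2))$. By \eqref{rho} and (A3), with probability tending to one,
\begin{equation}\label{tail}
\sum_{e\in L}|s_e|^2\one_{|s_e|>\rho_i}\le3\theta\qquad\text{for all such }i,L.
\end{equation}

{\it Step 3.} By (A2), there is $M=M(\theta,K)$ such that $\exp(-M^2/(2K))\le\theta$ and $\E|\xi_e|^2\one_{|\xi_e|>M}\le\theta$. For $e=(i,j,u)$, let $x_e=y_e$ if $|s_e|>\max(\rho_i,\rho_j)$ or $|\xi_e|>M$, and let $x_e=0$ otherwise. Let $X(u)$ be the matrices with these entries, and put $\widetilde Y=Y-(X-\E X)$.

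The entries of $\widetilde Y$ are the centered variables $y_e-x_e-\E(y_e-x_e)$. They are bounded by $2M\max(\rho_i,\rho_j)$ and have variances $\widetilde\sigma_e^2\le\sigma_e^2$. So Proposition \ref{loc} applies to $\widetilde Y$ and to its system $\widetilde\zeta$, which also acts on $\M$. Since
$$
\sum_{e\in L}(\sigma_e-\widetilde\sigma_e)^2\le\sum_{e\in L}\E|x_e|^2\le(K+1)\theta,
$$
we have $\|\zeta(u)-\widetilde\zeta(u)\|\le2\sqrt{(K+1)\theta}$.

{\it Step 4.} Fix $u$ and omit it. Let $X^\circ$ be obtained from $X$ by multiplying the entries by independent random signs. For fixed $\tau>0$ and large $n$,
\begin{equation}\label{sym}
\PP(\|X-\E X\|>3\tau)\le2\,\PP(\|X-X'\|>2\tau)\le4\,\PP(\|X^\circ\|>\tau),
\end{equation}
where $X'$ is an independent copy of $X$. For the first inequality, choose unit vectors $f,g$ with $|\langle(X-\E X)f,g\rangle|=\|X-\E X\|$. Given $X$, the variable $\langle(X'-\E X)f,g\rangle$ is centered with variance at most $\max_e\sigma_e^2$, so Chebyshev's inequality applies.

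Conditionally on $(s_e)$, the entries of $X^\circ$ satisfy the tail bound of Lemma \ref{lhy} with $c_e=\sqrt{2K}|s_e|$. Here $\pi_e=1$ if $|s_e|>\max(\rho_i,\rho_j)$, and $\pi_e=\theta$ otherwise. By \eqref{tail}, (A3) and (A4), the remaining assumptions of that lemma hold, with $C\theta$ in place of $\theta$, with probability tending to one. Markov's inequality and \eqref{sym} now give
$$
\limsup_n\PP(\|Y-\widetilde Y\|>3\theta^{1/4})\le C\theta^{1/4},
$$
with $C$ independent of $\theta$. The same argument with $x_e=y_e$ and $\pi_e=1$ gives $\limsup_n\PP(\|Y\|>C_0)\le C/C_0$.

Polynomials are Lipschitz on bounded sets. So, for given $C_0$ and all sufficiently small $\theta$, Proposition \ref{loc} for $\widetilde Y$ shows that the asserted inequality fails with probability at most $C/C_0+C\theta^{1/4}+o(1)$. It remains to let $\theta\to0$ and then $C_0\to\infty$.
\end{proof}

\begin{Theorem}\label{main}
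Assume {\rm(A1)--(A4)}. Let $\F_n\subset A$ be a square-summable sequence of sets, and let $P$ be a polynomial. Then the following quantities tend to zero in probability as $n\to\infty$:
\begin{enumerate}
\item $\displaystyle\max_{\ba\in\F_n^t}\ \max_{q\le r}\ \max_{j\in N_q}\big|P(Y,\ba)_{j,j}-\Psi_q(P(\zeta,\ba))\big|$,
\item $\displaystyle\max_{\ba\in\F_n^t}\big|\,\|P(Y,\ba)\|-\|P(\zeta,\ba)\|\,\big|$,
\item for self-adjoint $P$, the maximum over $\ba\in\F_n^t$ of the Hausdorff distance between the spectra of $P(Y,\ba)$ and $P(\zeta,\ba)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
By Remark \ref{fine}, we may assume that $r=n$.

(1) By normal ordering, $P(\zeta,\ba)$ is the sum of $\sum_j\Psi_j(P(\zeta,\ba))F_j$ and of boundedly many products of bounded factors. Each of these products begins with some $a\wp(v)$ or ends with some $\wp(v)^*a$, where $a\in A$. Since $\|F_j\wp(v)\|^2=\|\eta_v(F_j)\|\le\max_e\sigma_e^2$, we get, for $\mu\in\mathbb C$,
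$$
\|F_j(P(\zeta,\ba)-\mu)F_j\|\le|\Psi_j(P(\zeta,\ba))-\mu|+C\max_e\sigma_e .
$$
Apply Lemma \ref{upper} to the sets $\F_n\cup\{F_1,\ldots,F_n\}$ and to the polynomials $f(P-\mu)f$, where $f$ is a new variable. Let $\mu$ run over a finite $\varepsilon$-net of a disc containing all numbers $\Psi_j(P(\zeta,\ba))$. With probability tending to one,
$$
|P(Y,\ba)_{j,j}-\mu|\le|\Psi_j(P(\zeta,\ba))-\mu|+\varepsilon
$$
for all $j,\ba,\mu$. Choosing the nearest $\mu$, we see that the quantity in (1) is at most $3\varepsilon$.

(2) In view of Lemma \ref{upper}, only the lower bound remains. Put $\F_n^{(0)}=\F_n\cup\{1\}$ and
$$
\F_n^{(h+1)}=\{ab,\ a^*,\ \eta_v(a):\ a,b\in\F_n^{(h)},\ v\in\V\}.
$$
These sets increase with $h$. For each $h$ they form a square-summable sequence, because $A$ is commutative and $|\eta_v(a)|^2\le K\eta_v(|a|^2)$.

Suppose that the lower bound fails by more than $\varepsilon$, with probability at least $\varepsilon$, along a subsequence. Realize all matrices on one probability space. Pass to a further subsequence along which (1) holds almost surely for all words, in any number of variables, and for all sequences $(\F_n^{(h)})$. This is a countable family of conditions. With positive probability, the lower bound still fails infinitely often.

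Fix an outcome with both properties. Along a further subsequence, there are tuples $\ba_n\in\F_n^t$ and a number $\lambda$ such that
$$
\|P(Y,\ba_n)\|\le\lambda,\qquad\|P(\zeta,\ba_n)\|\ge\lambda+\varepsilon/2 .
$$
Let $\mathfrak A_0$ be the span of the sequences $(c_n)$ such that $c_n\in\F_n^{(h)}$ for some $h$ independent of $n$. It is a unital *-algebra invariant under the $\eta_v$. For any $W$ as in Proposition \ref{exact}, the value of $W^*(P^*P-\lambda^2)W$ at $Y$ and $\ba_n$ has nonpositive diagonal entries. By (1), the assumption of that proposition holds. Hence $\limsup\|P(\zeta,\ba_n)\|\le\lambda$, which is a contradiction.

(3) By (2), with probability tending to one all the spectra lie in a fixed interval $[-C,C]$. For a self-adjoint $X$ with $\|X\|\le C$ and for $\mu\in[-C,C]$,
$$
\|4C^2-(X-\mu)^2\|=4C^2-{\rm dist}(\mu,{\rm spec}\,X)^2 .
$$
It suffices to apply (2) to $4C^2-(P-\mu)^2$, for $\mu$ in an arbitrarily fine finite net.
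\end{proof}

\begin{Remark}
Let us relate Theorem \ref{main} to the statements in the Introduction.
\begin{enumerate}
\item The choice $\F_n=\{F_1,\ldots,F_r\}$ gives \eqref{intro}. Averaging (1) over $j\in N_q$ gives the asymptotics of all normalized partial traces at once.
\item Suppose that $r$ is fixed and that all $b_{p,q}(v)$ converge. Each $\wp_{p,q}(v)$ is $\sqrt{b_{p,q}(v)}$ times a fixed partial isometry, so the system converges in norm. It can then be replaced by its limit in the conclusions of the theorem.
\item For Gaussian entries with variances $v_{p,q}(u)/n$ and $n_q/n\to d_q\ge0$, we recover \cite[Theorem 4.1]{L}. The expectations converge because all moments of $\|Y(u)\|$ are bounded, by Lemma \ref{lhy} and Gaussian concentration.
\end{enumerate}
\end{Remark}

With the normalization of \cite{L}, a block both of whose sides are $o(n)$ disappears in the limit. We can instead normalize each block by its own size. Thin blocks then require fewer moments than square ones.

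\begin{Corollary}
Let $r$ be fixed and let all entries be independent. Suppose that each block $S_{p,q}(u)$ either vanishes or has the following form, with $x$ and $\gamma\in[0,1]$ depending on the block but not on $n$:
\begin{enumerate}
\item $M=\max(n_p,n_q)\to\infty$ and $\min(n_p,n_q)=O(M^\gamma)$,
\item the entries are copies of $x/\sqrt M$, where $\E x=0$ and $\E|x|^{2+2\gamma}<\infty$.
\end{enumerate}
Then the conclusions of Theorem \ref{main} hold.
\end{Corollary}
\begin{proof}
Take $\xi_e=1$. It suffices to check (A3) and (A4) in one block, which has $O(M^{1+\gamma})$ entries. Since $M^{1+\gamma}\exp(-\varepsilon M/|x|^2)\le C|x|^{2+2\gamma}$, dominated convergence gives (A4).

For (A3), split $|x|^2$ according to whether $|x|\le\tau$. By Hoeffding's inequality, the bounded part produces a deviation $\varepsilon$ in some line with probability at most $4M\exp(-cM)$, where $c=c(\tau,\varepsilon)$. For the other part, the inequality of von Bahr and Esseen \cite{BE} for moments of order $1+\gamma$, summed over the lines, bounds this probability by $C\varepsilon^{-1-\gamma}\E|x|^{2+2\gamma}\one_{|x|>\tau}$. This is arbitrarily small for large $\tau$.
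\end{proof}

\section{Gaussian blocks and Gaussian mixtures}

We finish by showing that our assumptions are necessary in two cases. Complex Gaussian variables are understood to be centered and rotation invariant.

\begin{Theorem}\label{gauss}
Let the entries be independent complex Gaussian variables satisfying {\rm(A1)}. The following are equivalent:
\begin{enumerate}
\item $\max_e|y_e|\to0$ in probability,
\item $\sum_{p,q,u}\exp(-\varepsilon/\sigma_{p,q}^2(u))\to0$ for every $\varepsilon>0$,
\item the conclusions of Theorem \ref{main} hold for all $P$ and all square-summable $(\F_n)$,
\item $\max_{p,q,u}\big|\|S_{p,q}(u)\|-\|\zeta_{p,q}(u)\|\big|\to0$ in probability.
\end{enumerate}
\end{Theorem}
\begin{proof}
The probability of a union of independent events tends to zero if and only if the sum of their probabilities does. Since $\PP(|y_e|^2>\varepsilon)=\exp(-\varepsilon/\sigma_e^2)$, condition (1) is (A4) with $s_e=\sigma_e$. A block with variance $\sigma^2>0$ has at most $K^2\sigma^{-4}\le C_\varepsilon\exp(\varepsilon/(2\sigma^2))$ entries, so (1) and (2) are equivalent. They imply (3) by Theorem \ref{main}, and (3) clearly implies (4).

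Assume (4) and let $0<\varepsilon<1$. Consider a block $S=S_{p,q}(u)$ with variance $\sigma^2>0$, and put $\lambda=\|\zeta_{p,q}(u)\|\le2\sqrt K$. Its non-zero singular values $x_1>x_2>\ldots$ have joint density proportional to
$$
\prod_{i<j}(x_i^2-x_j^2)^2\prod_ix_i^{2|n_p-n_q|+1}\exp(-x_i^2/\sigma^2).
$$
The shift $x_1\mapsto x_1+3\varepsilon$ does not decrease the polynomial factors. On the set $|x_1-\lambda|\le\varepsilon$, it multiplies the exponential factor by at least $\exp(-C\varepsilon/\sigma^2)$, where $C$ depends only on $K$. Therefore
$$
\PP(\|S\|>\lambda+\varepsilon)\ge\exp(-C\varepsilon/\sigma^2)\,\PP\big(|\|S\|-\lambda|\le\varepsilon\big).
$$
By (4), the last probability is at least $1/2$ for all blocks when $n$ is large. By (4) and the independence of blocks, the sum of the left-hand sides tends to zero. This proves (2).
\end{proof}

\begin{Example}
Take Gaussian block tridiagonal matrices with $\sigma_{p,q}^2(u)=1/\max(n_p,n_q)$ for $|p-q|\le1$. By Theorem \ref{gauss}, \eqref{intro} holds for all $P$ exactly when $\sum_q\exp(-\varepsilon n_q)\to0$ for every $\varepsilon>0$. This is the case for $n_q=\lceil\omega\log(q+1)\rceil$ with $\omega\to\infty$, however fast $r$ grows. The largest variance is then of order $1/\omega$, which may decay more slowly than any prescribed function of $n$ tending to zero.
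\end{Example}

\begin{Theorem}\label{mix}
Assume {\rm(A1)} and {\rm(A2)}, where the $\xi_e$ are standard complex Gaussian. The following are equivalent:
\begin{enumerate}
\item $\max_L\big|\sum_{e\in L}(|y_e|^2-\sigma_e^2)\big|\to0$ in probability,
\item conditions {\rm(A3)} and {\rm(A4)} hold,
\item the conclusions of Theorem \ref{main} hold for all $P$ and all square-summable $(\F_n)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Theorem \ref{main} shows that (2) implies (3). Its assertion on diagonal entries, applied to $Y(u)^*Y(u)$ and $Y(u)Y(u)^*$, shows that (3) implies (1).

Assume (1), and let $\pi_L$ be the probability that $|\sum_{e\in L}(|y_e|^2-\sigma_e^2)|>\varepsilon$. The rows are independent, and so are the columns, hence $\sum_L\pi_L\to0$. Let $\xi_e'$ be independent copies of the $\xi_e$. The variables $|s_e|^2(|\xi_e|^2-|\xi_e'|^2)$ are independent and symmetric. Their moduli are distributed as $|y_e|^2$, because the distance between two independent standard exponential variables is standard exponential. L\'evy's inequality gives
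$$
\PP\big(\max_{e\in L}|y_e|^2>2\varepsilon\big)\le4\pi_L .
$$
Thus $\max_e|y_e|\to0$ in probability, which is (A4).

To prove (A3), condition on $(s_e)$. Suppose that $\max_e|s_e|^2\le\tau$, and that some line has $\Delta=|\sum_{e\in L}(|s_e|^2-\sigma_e^2)|>2\varepsilon$. The sum $\sum_{e\in L}|y_e|^2$ has conditional mean $\sum_{e\in L}|s_e|^2$ and conditional variance at most $\tau(K+\Delta)$. If $\tau=\tau(\varepsilon,K)$ is small, it lies within $\Delta/2$ of this mean with conditional probability at least $1/2$. In that case it differs from $\sum_{e\in L}\sigma_e^2$ by more than $\varepsilon$. Since $\max_e|s_e|\to0$ in probability by (A4), condition (1) forces (A3).
\end{proof}

\end{document}
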